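# Sharp limits for quantizing full-scale bandlimited data on regular graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Maly and Veselovska quantize $r$-bandlimited data on a graph with $N$ vertices and incoherence $\mu$ to $B$ bits per entry, with relative low-pass error $O(2^{-B}\mu r/\sqrt N)$. Their data are full-scale: the maximum norm equals the largest level of a uniform alphabet. We determine how far the guarantee can be improved in this setting. On *every* connected regular graph and for $r\ge2$, every quantizer has worst-case relative error at least of order
$$\frac{2^{-B}}{N}\Big(\mu\sqrt r+\frac{r}{\mu\log^{3/2}(eN/r)}\Big).$$
For $\mu^2r\le N^{1-\varepsilon}$ we construct regular weighted graphs that attain this rate, including the logarithm. Consequently, for $\log^3N\le r\le N^{2/3-\varepsilon}$, the optimal error on the best regular weighted graph is of order $2^{-B}(r/\log N)^{3/4}/N$. On the worst graphs it is of order $2^{-B}\mu^2r^{3/2}/N$. We also prove a lower bound on irregular graphs, for bandlimited data plus a constant, and bounds for all monotone low-pass filters, for arbitrary data in $[-1,1]^N$.

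## 1 Introduction

Data on the vertices of a graph are often concentrated on the first few eigenvectors of its Laplacian. Such data can be stored with very few bits per vertex, provided that the rounding errors are steered to frequencies which a low-pass filter removes. This paper asks how much error must remain.

Krahmer et al. (2023, 2026) analyze iterative noise shaping on graphs with about $\log\log N$ bits per entry. Maly and Veselovska (2026) adapt a method of Maly and Saab (2023) and obtain single-shot noise shaping (SSNS). It works at every bit depth and, unlike the usual high-order $\Sigma\Delta$ schemes, needs no margin between the amplitude of the data and the range of the alphabet. Krahmer and Lupoli (2026) give upper bounds for halftoning on the torus.

Less is known about lower bounds. Counting all $2^{BN}$ codewords gives a bound that is exponentially small in $BN/r$. On the real line, exponential accuracy is indeed possible for signals of small amplitude (Güntürk, 2003). Graf et al. (2019) show that on the circle the mean of a signal cannot always be matched. This obstruction does not grow with the bandwidth. For neural network layers, minimax lower bounds in terms of the alphabet size and the singular values of the data appear in arXiv:2612.31837.

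The closest precursor of our argument is due to Krahmer and Ward (2012). They observe that only few bit sequences can represent a signal near the top of the range. They deduce that, on the real line, the best exponential rate of one-bit quantization tends to zero as the amplitude tends to one. We apply their observation at a distance from the top level that shrinks with $r/N$. At this scale it yields a sharp polynomial bound, at every bit depth and without translation invariance.

### 1.1 Contribution

Let $E_{\rm abs}$ and $E_{\rm rel}$ be the smallest worst-case absolute and relative errors that any quantizer achieves on full-scale $r$-bandlimited data on a given connected graph. Put $\Lambda=\log(eN/r)$. For $r\ge2$ we prove the following bounds, up to absolute constants.

| | lower bound, every regular graph | upper bound, every graph |
|---|---|---|
| $E_{\rm abs}$ | $\dfrac{2^{-B}}{\sqrt N}\Big(1+\dfrac{r}{\mu\Lambda^{3/2}}\Big)$ | $\dfrac{2^{-B}\mu r}{\sqrt N}$ |
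| $E_{\rm rel}$ | $\dfrac{2^{-B}}{N}\Big(\mu\sqrt r+\dfrac{r}{\mu\Lambda^{3/2}}\Big)$ | $\dfrac{2^{-B}\mu^2r^{3/2}}{N}$ |

Our main results are the left column and a construction of regular weighted graphs that attain it for $\mu^2r\le N^{1-\varepsilon}$. In particular, *on each regular graph of bounded incoherence, the optimal absolute error is $2^{-B}r/\sqrt N$ up to a factor $O(\Lambda^{3/2})$, and the exponent $3/2$ cannot be lowered.*

The right column follows by adding a classical rounding step to SSNS, and we show that it is attained as well. For arbitrary data in $[-1,1]^N$, we also give one quantizer that serves all monotone low-pass filters simultaneously. It is optimal up to logarithms when the incoherences and the ratio of average to minimum degree are bounded.

**Roadmap.** Section 2 fixes the model. Section 3 proves the general bounds and compares them with earlier ones. Section 4 constructs the extremal graphs and treats rings and tori.

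### 1.2 Notation

We write $[N]=\{1,\dots,N\}$, $\mathbf 1$ for the all-ones vector, and $e_i$ for the standard basis vectors. The orthogonal projection onto a subspace $U$ is $P_U$, and $\preceq$ is the semidefinite order. Logarithms are natural unless a base is shown. The symbols $\lesssim$ and $\simeq$ hide absolute constants. With a subscript $\varepsilon$, the constants may depend on $\varepsilon$.

## 2 Preliminaries on graph data and quantization

Throughout, $\mathcal G$ is a connected undirected graph on $N\ge4$ vertices with nonnegative weight matrix $W$, degrees $d_i=\sum_jW_{ij}$ and degree matrix $D$. Put
$$\kappa=\frac{N^{-1}\sum_id_i}{\min_id_i}.$$
The graph is *regular* if $\kappa=1$.

Fix an orthonormal eigenbasis $x_1,\dots,x_N$ of the normalized Laplacian $I-D^{-1/2}WD^{-1/2}$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. We choose the sign of $x_1$ so that
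$$(x_1)_i=\Big(d_i\Big/\sum_jd_j\Big)^{1/2}\ge(\kappa N)^{-1/2}.\tag{2.1}$$

Let $X_r=[x_1,\dots,x_r]$. Its range $V_r$ is the space of *$r$-bandlimited* data, and $L_r=X_rX_r^T$ is the brick-wall filter. The *incoherence* $\mu=\mu(X_r)\in[1,\sqrt{N/r}]$ is defined by $\max_i(L_r)_{ii}=\mu^2r/N$. By Cauchy–Schwarz,
$$\|f\|_\infty\le\mu\sqrt{r/N}\,\|f\|_2\qquad(f\in V_r).\tag{2.2}$$
We assume $2\le r\le N$ and write $\Lambda=\log(eN/r)\ge1$.

We use the $B$-bit alphabet of Maly and Veselovska,
$$\mathcal A_B=\{1-\delta j:\ j=0,\dots,\ell\},\qquad \ell=2^B-1,\qquad\delta=2/\ell\simeq2^{-B}.$$
The smallest possible error for data $f$ is
$$\operatorname{err}(f)=\min_{q\in\mathcal A_B^N}\|L_r(f-q)\|_2.$$
With suprema over all $f\in V_r$ with $\|f\|_\infty=1$, we define
$$E_{\rm abs}=\sup_f\operatorname{err}(f),\qquad E_{\rm rel}=\sup_f\frac{\operatorname{err}(f)}{\|f\|_2}.$$
Lower bounds on these quantities apply to all quantizers, whatever their running time.

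It is convenient to measure from the top level. If $f=\mathbf 1-\delta g$ and $q=\mathbf 1-\delta\nu$ with $\nu\in\{0,\dots,\ell\}^N$, then
$$\|L_r(f-q)\|_2=\delta\,\|L_r(\nu-g)\|_2.\tag{2.3}$$
We call $\sum_i\nu_i$ the *mass* of $\nu$.

## 3 Limits of quantizing graph data

### 3.1 A lower bound for every graph

The space $V_r$ always contains the positive vector $x_1$. Noise shaping cannot hide mass from this vector, so data close to $\mathbf 1$ must be represented by codewords of small mass. At mass about $r/\Lambda$ there are too few such codewords to cover a set of dimension $r-1$.

**Theorem 3.1.** *For every connected graph, every $2\le r\le N$ and every $B\ge1$, there is $f\in V_r+\mathbb R\mathbf 1$ with $\|f\|_\infty=1$ and*
$$\operatorname{err}(f)\ge\frac{\delta}{1000\sqrt\kappa}\cdot\frac{r}{\mu\sqrt N\,\Lambda^{3/2}}.$$
*The same holds with $\|f\|_\infty=1-\eta$ for any $0\le\eta\le\delta r/(48\sqrt\kappa N\Lambda)$.*

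**Remark 3.2.** On a regular graph $\mathbf 1\in V_r$, so $f$ is exactly bandlimited. This is the only way in which our lower bounds use regularity. If frequencies are defined by the combinatorial Laplacian $D-W$, then Theorem 3.1 with $\kappa$ replaced by $1$ and Corollary 3.5 below hold for exactly bandlimited data on all connected graphs.

The proof uses the following inequality.

**Theorem 3.3** (Šidák, 1967). *If $(Z_1,\dots,Z_N)$ is a centered Gaussian vector and $t>0$, then $\mathbb P(\max_i|Z_i|\le t)\ge\prod_i\mathbb P(|Z_i|\le t)$.*

Following Gluskin (1989), we use it to show that a section of the cube is large. We will twice need the elementary bound $1-x\ge e^{-5x/4}$ for $0\le x\le1/e$.

**Lemma 3.4.** *Let $U\subset V_r$ be a subspace of dimension $n=r-1$, let $\mathcal C\subset U$ have at most $e^n$ points, and let $\gamma>0$. Then some $h\in U$ with $\|h\|_\infty\le\gamma$ satisfies*
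$$\|h-c\|_2\ge\frac{\gamma\sqrt N}{41\mu\sqrt\Lambda}\qquad\text{for all }c\in\mathcal C.$$

*Proof.* Let $Z$ be a standard Gaussian vector in $U$. Its $i$th entry has variance $(P_U)_{ii}\le\mu^2r/N$. For $t=\mu\sqrt{2\Lambda r/N}$ we therefore have $\mathbb P(|Z_i|>t)\le e^{-\Lambda}=r/(eN)$. Theorem 3.3 gives
$$\mathbb P(\|Z\|_\infty\le t)\ge\Big(1-\frac r{eN}\Big)^N\ge e^{-r/2}\ge e^{-n}.$$

The density of $Z$ is at most $(2\pi)^{-n/2}$, and a ball of radius $\rho$ in $U$ has volume at most $(2\pi e\rho^2/n)^{n/2}$. For $\rho=e^{-3}\sqrt n$, each such ball thus has probability at most $e^{-5n/2}$. The balls centered at the points of $\mathcal C$ have total probability at most $e^{-3n/2}<e^{-n}$.

Hence some $z\in U$ with $\|z\|_\infty\le t$ has distance at least $\rho$ from $\mathcal C$. Take $h=\gamma z/t$. Since $n\ge r/2$, we have $\rho/t\ge\sqrt N/(2e^3\mu\sqrt\Lambda)$, and $2e^3<41$. ∎

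*Proof of Theorem 3.1.* Set
$$m=\frac r{8\Lambda},\qquad\gamma=\frac m{3\sqrt\kappa N}\le\frac1{24}.$$
We first count the vectors $\nu\in\mathbb Z_{\ge0}^N$ of mass at most $m$. With $x=e^{-2\Lambda}\le r/(e^2N)$, their number is at most
$$x^{-m}\sum_{\nu\in\mathbb Z_{\ge0}^N}x^{\sum_i\nu_i}=x^{-m}(1-x)^{-N}\le e^{r/4}e^{r/4}\le e^{r-1}.$$
This count does not depend on $B$.

The space $U=V_r\cap\mathbf 1^\perp$ has dimension $r-1$. Let $\mathcal C$ consist of the projections $P_U\nu$ of the vectors just counted, and take $h$ from Lemma 3.4. Define
$$g=h+\big(\eta/\delta-\min_ih_i\big)\mathbf 1,\qquad f=\mathbf 1-\delta g.$$
The hypothesis on $\eta$ says that $\eta/\delta\le\gamma/2$. So the entries of $g$ lie in $[0,5\gamma/2]$, and the smallest is $\eta/\delta$. As $\delta\le2$, the vector $f\in V_r+\mathbb R\mathbf 1$ is positive and $\|f\|_\infty=1-\eta$.

Now let $\nu\in\{0,\dots,\ell\}^N$. If its mass is at most $m$, then $P_Ug=h$ gives
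$$\|L_r(\nu-g)\|_2\ge\|P_U\nu-h\|_2\ge\frac{\gamma\sqrt N}{41\mu\sqrt\Lambda}.$$
If its mass exceeds $m$, then (2.1) gives the stronger bound
$$\|L_r(\nu-g)\|_2\ge\langle x_1,\nu\rangle-\|g\|_2\ge\frac m{\sqrt{\kappa N}}-\frac52\gamma\sqrt N=\frac12\gamma\sqrt N.$$
The claim follows from (2.3), the value of $\gamma$, and $24\cdot41<1000$. ∎

Theorem 3.1 weakens as $\mu$ grows. However, a large $\mu$ allows data of small $\ell_2$-norm, for which the error in the mean matters more. Combining the two effects gives a bound that is free of $\mu$.

**Corollary 3.5.** *On every connected regular graph, for all $2\le r\le N$ and $B\ge1$,*
$$E_{\rm abs}\ge\frac\delta{\sqrt N}\max\Big\{\frac12,\ \frac r{1000\,\mu\Lambda^{3/2}}\Big\},$$
$$E_{\rm rel}\ge\frac\delta N\max\Big\{\frac{\mu\sqrt r}6,\ \frac r{1000\,\mu\Lambda^{3/2}}\Big\}\ge\frac{\delta}{78N}\Big(\frac r\Lambda\Big)^{3/4}.$$

*Proof.* The second term in each maximum comes from Theorem 3.1 and $\|f\|_2\le\sqrt N$.

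For the first terms, choose $i$ with $(L_r)_{ii}=p:=\mu^2r/N$ and put $v=L_re_i/p$. Then $v_i=\|v\|_\infty=1$ and $\|v\|_2=p^{-1/2}$. Since $L_r\mathbf 1=\mathbf 1$, we also have $\sum_jv_j=1/p\le N/2$.

For $0\le t\le2\delta/N\le1$, the vector $f_t=(1-t)v+t\mathbf 1\in V_r$ has maximum norm one, and
$$\|f_t\|_2\le p^{-1/2}+4/\sqrt N\le3p^{-1/2}.$$
As $t$ varies, the sum of its entries covers an interval of length at least $\delta$. For some $t$ this sum has distance $\delta/2$ from $N+\delta\mathbb Z$, which contains the sum of every codeword. Testing against $x_1=\mathbf 1/\sqrt N$ gives $\operatorname{err}(f_t)\ge\delta/(2\sqrt N)$, and both first terms follow.

The last inequality bounds a maximum from below by a geometric mean. ∎

### 3.2 An upper bound

SSNS first moves $f$ along the kernel of $X_r^T$ until at most $r$ entries differ from $\pm1$. It then rounds each of these entries to the nearest level. We keep the first step and let the rounding depend on the accumulated error. Both ingredients are classical in vector balancing (Beck and Fiala, 1981; Bárány and Grinberg, 1981; Spencer, 1994). Sao et al. (2026) study related rounding schemes for matrix products.

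> **Algorithm 1: SSNS with greedy rounding**
>
> **Input:** $X_r$, data $f\in[-1,1]^N$, bit depth $B$.
>
> 1. By the preprocessing of SSNS, find $z\in[-1,1]^N$ with $X_r^Tz=X_r^Tf$ such that $F=\{i:|z_i|<1\}$ has at most $r$ elements.
> 2. Put $q_i=z_i$ for $i\notin F$, and $u=0\in\mathbb R^r$.
> 3. For each $i\in F$ in turn, take two adjacent levels that enclose $z_i$. Let $q_i$ be the one for which $u+(q_i-z_i)X_r^Te_i$ is shorter, and replace $u$ by that vector.
>
> **Output:** $q\in\mathcal A_B^N$.

Any vertex of the polytope $\{z\in[-1,1]^N:X_r^Tz=X_r^Tf\}$ serves in Step 1. Step 3 adds $O(r^2)$ operations to the $O(r^2N)$ operations of SSNS.

**Proposition 3.6.** *The output of Algorithm 1 satisfies $\|L_r(f-q)\|_2\le\delta\mu r/(2\sqrt N)$. Hence, on every graph,*
$$E_{\rm abs}\le\frac\delta2\cdot\frac{\mu r}{\sqrt N},\qquad E_{\rm rel}\le\frac\delta2\cdot\frac{\mu^2r^{3/2}}N.$$

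*Proof.* Suppose that $q_i$ were drawn from the two levels with mean $z_i$. Its variance would be at most $\delta^2/4$, so $\|u\|_2^2$ would grow by at most $\delta^2(L_r)_{ii}/4$ in expectation. The greedy choice is at least as good. At the end,
$$\|L_r(f-q)\|_2^2=\|u\|_2^2\le r\cdot\frac{\delta^2}{4}\cdot\frac{\mu^2r}{N}.$$
The relative bound follows from (2.2). ∎

### 3.3 Other low-pass filters

Maly and Veselovska list the restriction to brick-wall filters among the limitations of their work. Call $H=\sum_j\varphi_jx_jx_j^T$ a *monotone low-pass filter* if $\varphi_1\ge\dots\ge\varphi_N\ge0$. Heat kernels and Tikhonov filters are examples. The role of the bandwidth is now played by
$$r_H=\max_{j\in[N]}j\varphi_j.$$
We also put $\mu_*=\max_{j\in[N]}\mu(X_j)$.

**Theorem 3.7.** *The following hold on every connected graph and for every $B\ge1$.*

*(a) For each $f\in[-1,1]^N$ there is one $q\in\mathcal A_B^N$ such that, for all $j\in[N]$ and all monotone low-pass filters $H$,*
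$$\|L_j(f-q)\|_2\le84\mu_*\frac{\delta j}{\sqrt N},\qquad\|H(f-q)\|_2\le120\mu_*\sqrt{\log(eN)}\,\frac{\delta r_H}{\sqrt N}.$$

*(b) For each monotone low-pass filter $H$ there is $f\in[-1,1]^N$ such that, for all $q\in\mathcal A_B^N$,*
$$\|H(f-q)\|_2\ge\frac1{1000\sqrt\kappa\,\mu_*\log^{3/2}(eN)}\cdot\frac{\delta r_H}{\sqrt N}.$$

The proof is in Appendix A.

### 3.4 Comparison with existing bounds

Theorem 3.1 of Maly and Veselovska (2026) gives $E_{\rm rel}\lesssim2^{-B}\mu r/\sqrt N$. Proposition 3.6 improves this by the factor $\mu\sqrt{r/N}\le1$. For bounded $\mu$ and fixed $B$, the range in which the guarantee tends to zero grows from $r=o(N^{1/2})$ to $r=o(N^{2/3})$. Proposition 4.4 shows that this range cannot be enlarged.

Krahmer and Ward (2012) bound the constant $\alpha$ in an error decay $2^{-\alpha B\lambda}$, where $\lambda$ is the oversampling ratio. As the amplitude tends to one, their bound becomes $\alpha\le1-1/B$. This leaves room for superpolynomial decay when $B=1$, and for exponential decay when $B\ge2$. On a graph the oversampling ratio is $\lambda=N/r$, and Corollary 3.5 gives
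$$E_{\rm rel}\gtrsim\frac{2^{-B}}{\mu\,\lambda\log^{3/2}(e\lambda)}.$$
So on regular graphs of bounded incoherence, no method reaches an order of accuracy above one on all full-scale data.

## 4 Extremal graphs

To construct examples, we choose the space $V_r$ first and then find a graph for it.

**Lemma 4.1.** *Let $V\subsetneq\mathbb R^N$ be an $r$-dimensional subspace containing $\mathbf 1$. Suppose that $[N]$ is partitioned into classes of size at least two, and that every vector in $V$ is constant on each class. Then there is a connected regular weighted graph without loops for which $\lambda_r<\lambda_{r+1}$ and $V_r=V$.*

*Proof.* The matrix $W_0=2\cdot\mathbf 1\mathbf 1^T+P_V$ has positive entries. Its diagonal part $D_0$ is constant on classes. Let $\Pi$ be the matrix of a permutation that preserves each class and has no fixed point, and put
$$S=D_0\big(I-\tfrac12(\Pi+\Pi^T)\big),\qquad W=W_0-S.$$
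As $D_0$ commutes with $\Pi$, the matrix $S$ is symmetric and positive semidefinite. It vanishes on $V$, has diagonal $D_0$, and has nonpositive off-diagonal entries.

Thus $W$ has zero diagonal, positive off-diagonal entries and row sums $2N+1$. It preserves $V$ and $V^\perp$, is positive definite on $V$, and is negative semidefinite on $V^\perp$. The normalized Laplacian is $I-W/(2N+1)$, which proves the claim. ∎

### 4.1 The best regular graphs

**Theorem 4.2.** *Let $\varepsilon\in(0,1)$ and $N\ge N_0(\varepsilon)$. Let $r\ge2$ and $\mu_0\ge1$ satisfy $\mu_0^2r\le N^{1-\varepsilon}$. There is a connected regular weighted graph on $N$ vertices with $5\mu_0\le\mu\le9\mu_0$ such that, for all $B\ge1$,*
$$E_{\rm abs}\simeq_\varepsilon\frac\delta{\sqrt N}\Big(1+\frac r{\mu\Lambda^{3/2}}\Big),\qquad E_{\rm rel}\simeq_\varepsilon\frac\delta N\Big(\mu\sqrt r+\frac r{\mu\Lambda^{3/2}}\Big).$$

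We split the nonconstant frequencies into groups of about $\log N$ and give each group a net of directions at many scales. One unit of mass can then correct about $\log N$ coefficients at once, which gains a factor $\log N$. The net at the largest scale forces bounded data to have small coefficients, which gains a further factor $\sqrt{\log N}$.

*Proof.* By Corollary 3.5, only the upper bounds need proof.

**The graph.** Put
$$n=r-1,\qquad M=\Big\lfloor\frac N{5r\mu_0^2}\Big\rfloor,\qquad s=\Big\lfloor\frac\varepsilon3\log N\Big\rfloor,\qquad k=\Big\lceil\frac ns\Big\rceil.$$
For large $N$ we have $s\ge1$ and $M\ge N/(10r\mu_0^2)\ge N^\varepsilon/10$.

Split $\mathbb R^n$ into coordinate subspaces $Y_1,\dots,Y_k$ of dimension at most $s$. Write $y^{(b)}$ for the component of $y$ in $Y_b$. By the standard volume bound, the unit sphere of $Y_b$ has a $\frac14$-net $\mathcal N_b=-\mathcal N_b$ with at most $2\cdot9^s$ points. Let $\mathcal R=\{4,2,1,\frac12,\dots,\rho_{\min}\}$, where $1/(2N)<\rho_{\min}\le1/N$.

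Define $A\in\mathbb R^{N\times n}$ by three kinds of rows:

- *Coarse rows:* $M$ copies of each of $\pm e_1,\dots,\pm e_n$.
- *Fine rows:* $2s$ copies of $\rho w$, for each $b\in[k]$, $w\in\mathcal N_b$ and $\rho\in\mathcal R$.
- *Idle rows:* all remaining rows, which are zero.

Since $9^s\le N^{3\varepsilon/4}$, for large $N$ each $Y_b$ has at most
$$4s\,9^s(\log_2N+4)\le M/16$$
fine rows. The coarse and fine rows together number at most $\frac{33}{16}rM<N/2$, so at least $N/2$ rows are idle.

By symmetry, $A^T\mathbf 1=0$. The matrix $A^TA$ preserves each $Y_b$, and
$$2M\,I\preceq A^TA\preceq3M\,I,\tag{4.1}$$
because the coarse rows contribute $2MI$ and the fine rows have length at most $4$.

Every row occurs at least twice. Lemma 4.1 therefore gives a graph with $V_r=\mathbb R\mathbf 1\oplus\operatorname{range}(A)$. Its filter is $L_r=\mathbf 1\mathbf 1^T/N+A(A^TA)^{-1}A^T$, so
$$\|L_rv\|_2^2\le\frac{(\mathbf 1^Tv)^2}N+\frac{\|A^Tv\|_2^2}{2M}\qquad(v\in\mathbb R^N).\tag{4.2}$$
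The longest rows have length $4$. Hence $16/(3M)\le\max_i(L_r)_{ii}\le1/N+8/M$, which gives $25\mu_0^2\le\mu^2\le81\mu_0^2$.

**The data.** Let $f=\beta\mathbf 1+Ay$ with $\|f\|_\infty\le1$. As the alphabet is symmetric, we may assume that the mean $\beta$ lies in $[0,1]$. Put $g=(\mathbf 1-f)/\delta$ and
$$m=\mathbf 1^Tg=\frac{N(1-\beta)}\delta\le\frac{N\ell}2,\qquad z=A^Tg=-\frac{A^TAy}\delta.$$
For each $b$, some $w\in\mathcal N_b$ satisfies $\langle w,y\rangle\ge\frac34\|y^{(b)}\|_2$. The inequality $f_i\le1$ at a row equal to $4w$ then gives $\|y^{(b)}\|_2\le(1-\beta)/3$. By (4.1),
$$\|z^{(b)}\|_2\le\theta:=mM/N\le M\ell/2.$$
Starting from $\nu=0$, we now build $\nu\in\{0,\dots,\ell\}^N$ with mass close to $m$ and with a small residual $u=z-A^T\nu$.

**Step 1: coarse rows.** For each $j\in[n]$, distribute $\lfloor|z_j|\rfloor$ units of mass over the coarse rows equal to $\operatorname{sign}(z_j)e_j$. These rows can hold $M\ell$ units, which suffices. The step uses mass at most $n\theta\le m/5$. Afterwards,
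$$\|u^{(b)}\|_2\le\min\{\theta,\sqrt s\}\qquad(b\in[k]).$$

**Step 2: fine rows.** Choose a threshold $\rho_*\in\mathcal R$ as follows. If $\beta\le\frac12$, let $\rho_*=\rho_{\min}$. Otherwise let $\rho_*$ be the power of two in $[2kM/N,4kM/N)$. It belongs to $\mathcal R$ because $1\le kM\le N/5$.

For each $b$, repeat the following while $\|u^{(b)}\|_2\ge\rho_*$. Take the largest $\rho\in\mathcal R$ with $\rho\le\|u^{(b)}\|_2$, and take $w\in\mathcal N_b$ within $\frac14$ of $u^{(b)}/\|u^{(b)}\|_2$. Put one unit on an unused fine row equal to $\rho w$. This reduces $\|u^{(b)}\|_2$ by at least $\frac34\rho\ge\frac34\rho_*$.

An unused row is always available. Indeed, for each $b$ the scale $4$ is needed at most $\sqrt s/3$ times. A smaller scale $\rho$ is needed only while $\rho\le\|u^{(b)}\|_2<2\rho$, and so at most twice.

The step uses mass at most $2m/3$. If $\beta>\frac12$, this follows from $4k\theta/(3\rho_*)\le2m/3$. If $\beta\le\frac12$, then $m\ge N/4$, while there are at most $kM/16\le N/80$ fine rows.

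**Step 3: idle rows.** The mass used so far is an integer not exceeding $m$. Add units on idle rows until it equals $\lfloor m\rfloor$. These rows can hold at least $N\ell/2\ge m$ units, and they do not change $u$.

**The error.** By (2.3) and (4.2),
$$\operatorname{err}(f)^2\le\delta^2\Big(\frac1N+\frac{k\rho_*^2}{2M}\Big).$$
If $\beta\le\frac12$, this gives
$$\operatorname{err}(f)\le\sqrt2\,\delta/\sqrt N.\tag{4.3}$$
For $\|f\|_\infty=1$, the relative error is then at most $\sqrt2\,\delta\mu\sqrt r/N$ by (2.2).

If $\beta>\frac12$, then $k\le1+r/s$ and $s\gtrsim_\varepsilon\Lambda$ give
$$\frac{k\rho_*^2}{2M}\le\frac{8k^3M}{N^2}\le\frac{8(1+r/s)^3}{5r\mu_0^2N}\lesssim_\varepsilon\frac1N\Big(1+\frac{r^2}{\mu^2\Lambda^3}\Big).$$
In this case $\|f\|_2\ge\sqrt N/2$. Since $\mu\sqrt r\ge1$, both upper bounds follow. ∎

Optimizing over the incoherence gives the smallest relative error that a regular graph can have.

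**Corollary 4.3.** *Let $\varepsilon\in(0,2/3)$, $N\ge N_0(\varepsilon)$, $\log^3N\le r\le N^{2/3-\varepsilon}$ and $B\ge1$. With the infimum over all connected regular weighted graphs on $N$ vertices,*
$$\inf_{\mathcal G}E_{\rm rel}\simeq_\varepsilon\frac{2^{-B}}N\Big(\frac r{\log N}\Big)^{3/4}.$$

*Proof.* Here $\Lambda\simeq\log N$, and the lower bound is Corollary 3.5. For the upper bound, apply Theorem 4.2 with $\mu_0=r^{1/4}/\log^{3/4}N\ge1$. This is allowed because $\mu_0^2r\le r^{3/2}\le N^{1-3\varepsilon/2}$. ∎

By Corollary 3.5, any regular graph attaining this rate has $\mu\simeq_\varepsilon r^{1/4}/\log^{3/4}N$. Once $r$ is much larger than $\log^3N$, the best graphs are therefore not those with the smallest $\mu$.

### 4.2 The worst graphs

**Proposition 4.4.** *Let $r\ge3$, let $m\ge3$ be odd, and let $N\ge rm$. There is a connected regular weighted graph on $N$ vertices with $\mu^2=N/(rm)$ such that, for all $B\ge1$,*
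$$E_{\rm abs}\ge\sqrt{1-\frac2r}\cdot\frac\delta2\cdot\frac{\mu r}{\sqrt N},\qquad E_{\rm rel}\ge\sqrt{1-\frac2r}\cdot\frac\delta2\cdot\frac{\mu^2r^{3/2}}N.$$
*If $N=rm$ and $m$ exceeds an absolute constant, the graph can be taken unweighted and $14$-regular.*

Thus even the constant $\frac12$ in Proposition 3.6 is optimal.

*Proof.* Partition $[N]$ into $r-1$ blocks of size $m$ and a last block of size at least $m$. By Lemma 4.1, we may take $V_r$ to be the space of vectors that are constant on blocks. Then $\max_i(L_r)_{ii}=1/m$.

Let $f$ be the indicator of the first block, so that $\|f\|_2=\sqrt m$. Every level is an odd multiple of $\delta/2$. The sum of a codeword over a block of size $m$ therefore has modulus at least $\delta/2$. As $f$ vanishes on $r-2$ such blocks, $\operatorname{err}(f)^2\ge(r-2)\delta^2/(4m)$. Both bounds follow.

For the last claim we use Friedman's theorem (2008). For fixed $d\ge3$ and $\tau>0$, a random $d$-regular graph has second adjacency eigenvalue at most $2\sqrt{d-1}+\tau$ with probability tending to one. For large $m$ there is hence a $12$-regular graph on $m$ vertices whose second smallest combinatorial Laplacian eigenvalue exceeds $4$.

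Take its Cartesian product with the cycle of length $r$. Combinatorial Laplacian eigenvalues add under this product, and those of the cycle lie in $[0,4]$. So the first $r$ eigenvectors span exactly the vectors that are constant on each copy of the $12$-regular graph. ∎

### 4.3 Rings and tori

On rings and periodic grids the logarithm disappears from the lower bound. The proof adapts the Fejér kernel argument of Cassels and Montgomery for power sums (Montgomery, 1994).

**Proposition 4.5.** *Let $s_1,\dots,s_k$ generate an abelian group of order $N$. Let $W=\sum_{j=1}^k(\Pi_j+\Pi_j^T)$, where $\Pi_j$ is translation by $s_j$. If $2\le r<N$ and $\lambda_r<\lambda_{r+1}$, then for all $B\ge1$,*
$$\frac1{4\cdot25^k}\cdot\frac{\delta r}{\sqrt N}\le E_{\rm abs}\le\frac12\cdot\frac{\delta r}{\sqrt N}.$$
*On the ring, the constant on the left can be replaced by $1/8$.*

*Proof.* The complexification of $V_r$ is spanned by the characters $\chi$ with
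$$\lambda(\chi):=\frac1{2k}\sum_j|1-\chi(s_j)|^2\le\lambda_r.$$
Hence $\mu=1$, and the upper bound is Proposition 3.6.

Map $\chi$ to $\Phi(\chi)=(\chi(s_j))_j/\sqrt{2k}\in\mathbb C^k$. Then $\lambda(\chi\bar\psi)=\|\Phi(\chi)-\Phi(\psi)\|_2^2$. The $r$ characters of the band are mapped into a ball of radius $\sqrt{\lambda_r}$, which is covered by $5^{2k}$ balls of half that radius. So there is a set $\Omega$ of at least $25^{-k}r$ characters such that $\chi\bar\psi$ lies in the band for all $\chi,\psi\in\Omega$. On the ring, $r$ is odd and we may take the frequencies $0,\dots,(r-1)/2$, so that $|\Omega|\ge r/2$.

Define
$$T_{xy}=\frac1{N|\Omega|}\Big|\sum_{\chi\in\Omega}\chi(x-y)\Big|^2.$$
This matrix is symmetric, has nonnegative entries, and has diagonal $a=|\Omega|/N$. Its eigenvalue at a character $\xi$ is $|\{(\chi,\psi)\in\Omega^2:\chi\bar\psi=\xi\}|/|\Omega|$. Thus $T\mathbf 1=\mathbf 1$ and $\mathbf 1\mathbf 1^T/N\preceq T\preceq L_r$.

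Choose $g\in V_r$ with minimum $0$ and maximum $a/2$. Replacing $g$ by $\frac a2\mathbf 1-g$ if necessary, we may assume that its mean is at least $a/4$. The entries of $Tg$ are at most $a/2$. For every $\nu\in\mathbb Z_{\ge0}^N$ we obtain
$$\|L_r(\nu-g)\|_2^2\ge\nu^TT\nu-2\nu^TTg+g^TTg\ge a\sum_i(\nu_i^2-\nu_i)+\frac{Na^2}{16}\ge\frac{Na^2}{16}.$$
So $f=\mathbf 1-\delta g\in V_r$ has $\|f\|_\infty=1$ and $\operatorname{err}(f)\ge\delta|\Omega|/(4\sqrt N)$. ∎

## 5 Discussion

For full-scale data on a regular graph, SSNS with greedy rounding has worst-case absolute error within a factor $O(\mu^2\Lambda^{3/2})$ of every other method. When $\mu$ is bounded, neither more computation nor a favorable regular topology can gain more than a power of a logarithm. The relative error depends more strongly on the graph, and Section 4 identifies both of its extremes in the stated parameter ranges.

**Limitations.** The hard data in Theorem 3.1 are nearly constant and close to the top level. This is unavoidable for a bound that holds on all regular graphs. By (4.3), on the graphs of Theorem 4.2 all bandlimited data of amplitude at most $\frac12$ can be quantized with error $O(\delta/\sqrt N)$. The obstruction in Proposition 4.4, in contrast, persists at every amplitude.

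On irregular graphs with the normalized Laplacian, our lower bound needs a constant offset and makes no claim about exactly bandlimited data. The graphs of Theorem 4.2 are dense and weighted, and we do not know whether unweighted graphs of bounded degree attain the same rates. Finally, even for bounded $\mu_*$ and $\kappa$, the two bounds for general filters in Theorem 3.7 differ by a factor of order $\log^2N$.

## A Supplementary material: proof of Theorem 3.7

### A.1 The upper bound

We use a kernel walk that releases high frequencies as entries become saturated. Dropping constraints in order of importance goes back to Deville and Tillé (2004). Our choice of direction is a deterministic variant of the sub-isotropic rounding of Bansal (2019).

Write $f=c+\frac\delta2z^0$, where each $c_i$ is the midpoint of two adjacent levels and $z^0\in[-1,1]^N$. We will move $z$ from $z^0$ to a point of $\{\pm1\}^N$ and output $q=c+\frac\delta2z$. Put $L_j=I$ for $j>N$, and put $p_j=\mu_*^2j/N$. Then $(L_j)_{ii}\le p_j$ for all $i$ and $j$.

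**The walk.** Let $F=\{i:|z_i|<1\}$ and $m=|F|$. If $m<36$, round the remaining entries to $\pm1$ and stop.

Otherwise let $J_m$ be the set of powers of two in $(m/4,m^2]$. Then
$$|J_m|\le\log_2m+3\le m/4,\qquad\sum_{j\in J_m}\sqrt{m/j}\le7.$$
Consider the vectors $b$ supported on $F$ that satisfy
$$L_{\lfloor m/4\rfloor}b=0,\qquad\langle b,L_j(z-z^0)\rangle=0\quad(j\in J_m).$$
They form a subspace of dimension at least $m/2$. The positive semidefinite form
$$Q(b)=\sum_{j\in J_m}\sqrt{m/j}\;\frac{\|L_jb\|_2^2}{p_j}$$
has trace at most $7m$ on $\mathbb R^F$. So any orthonormal basis of the subspace contains a vector $b$ with $Q(b)\le14$.

Choose the sign of $b$ so that $\langle b,z\rangle\ge0$. Replace $z$ by $z+tb$, where $t>0$ is maximal subject to $z+tb\in[-1,1]^N$, and repeat.

Each step saturates a new entry and increases $\|z\|_2^2$ by at least $t^2$. Since $N-m\le\|z\|_2^2\le N$, for every $K>0$ we have
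$$\sum_{\text{steps with }m\le K}t^2\le K.\tag{A.1}$$

**Brick-wall filters.** Fix a power of two $j$. Steps with $m\ge4j$ do not change $L_jz$. In a step with $\sqrt j\le m<4j$ we have $j\in J_m$. Such a step increases $\|L_j(z-z^0)\|_2^2$ by
$$t^2\|L_jb\|_2^2\le14p_j\sqrt{j/m}\;t^2.$$
Group these steps according to $m\in[K/2,K)$ for $K=4j,2j,j,\dots$. By (A.1), the total increase is at most
$$14p_j\sum_K\sqrt{2jK}\le144\,jp_j.$$

Afterwards at most $\max\{\sqrt j,36\}$ entries are unsaturated. The net change of each is at most $2$, so together they change $L_jz$ by at most $72\sqrt{jp_j}$ in norm. At the end,
$$\|L_j(z-z^0)\|_2\le84\sqrt{jp_j}=84\mu_*j/\sqrt N.$$
For general $j$, pass to the next power of two, which loses at most a factor $2$. Multiplying by $\delta/2$ gives the first bound in (a).

**Monotone filters.** Put $v=f-q$ and $\varphi_{N+1}=0$. Summation by parts gives
$$\|Hv\|_2^2=\sum_{j=1}^N(\varphi_j^2-\varphi_{j+1}^2)\|L_jv\|_2^2\le\frac{(84\mu_*\delta)^2}N\sum_{j=1}^N(2j-1)\varphi_j^2.$$
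As $\varphi_j\le r_H/j$, the last sum is at most $2r_H^2\log(eN)$. Since $84\sqrt2<120$, this proves (a). ∎

### A.2 The lower bound

Choose $j$ with $r_H=j\varphi_j$. For every $v$ we have $\|Hv\|_2\ge\varphi_j\|L_jv\|_2$. If $j\ge2$, part (b) follows from Theorem 3.1 with $r=j$.

If $j=1$, let $i$ be a vertex of minimum degree, and put $g=e_i/2$ and $f=\mathbf 1-\delta g$. Then $\langle x_1,g\rangle=\frac12(\kappa N)^{-1/2}$. By (2.1), for every $\nu\in\mathbb Z_{\ge0}^N$ the number $\langle x_1,\nu\rangle$ is either zero or at least $(\kappa N)^{-1/2}$. Hence $\|L_1(f-q)\|_2\ge\delta/(2\sqrt{\kappa N})$ for every codeword $q$, which proves (b). ∎
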